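# When is the neural tangent kernel of PINNs constant? Sharp scaling thresholds for general partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the neural tangent kernel (NTK) of physics-informed neural networks (PINNs) of width $N$, arbitrary depth and output scaling $N^{-s}$. For two-layer networks, Zhou and Yan stated that the NTK stays constant during training when $s>1/4$, under a priori bounds on the trajectory. We determine the exact thresholds without such bounds. For every real $s$ and a class of PDEs containing all polynomial ones, the tangent kernel of the network and its derivatives moves by $O(N^{-2s})$. For polynomial PDEs and $s\le1/2$ this order is attained. In that range the NTK itself moves by exactly the order $N^{-2s}$ if the PDE is linear, and $N^{p(1-2s)}$ if it has degree $p\ge2$. Thus the threshold is $0$ for linear equations, while nonlinear polynomial equations require $s>1/2$ and an explicit algebraic condition.

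*Keywords:* physics-informed neural networks; neural tangent kernel; nonlinear PDEs; output scaling; o-minimal structures

## 1. Introduction

A PINN [1] approximates the solution of a PDE by a neural network trained on the residuals at finitely many points. Under gradient flow, the residuals evolve through a Gram matrix $K(t)$, the NTK [2]. Much of the theory of wide PINNs rests on two properties of this matrix as $N\to\infty$:

* **(I)** $K(0)$ converges in probability to a deterministic matrix.
* **(II)** $\sup_{t\le T}\|K(t)-K(0)\|\to0$ in probability.

Wang, Yu and Perdikaris [3] obtained both for the Poisson equation with scaling $N^{-1/2}$, the second under boundedness assumptions. Convergence of training for linear equations was developed further in [4, 5, 6].

Zhou and Yan [7] considered nonlinear equations and two-layer networks with scaling $N^{-s}$. Their Theorem 2.2 gives (I) for $s\ge1$, or above a threshold determined by the homogeneity of the operator. Their Theorem 2.3 states (II) for $s>1/4$, and its proof gives the rate $N^{1/2-2s}$. It assumes bounds on the parameters, on the linearized operator and on the integrated residuals.

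For $s=1/2$, Bonfanti, Bruno and Cipriani [8] showed that the limit of $K(0)$ is random for nonlinear equations. They also showed that (II) fails, provided training approaches a solution. Nonlinear output layers have a similar effect [9]. For $1/2<s<1$ and a rescaled learning rate, Sirignano, Spiliopoulos and Cohen [10] derived a time-dependent limit kernel and proved global convergence for a class of semilinear equations with bounded nonlinearity. For regression with $s=1/2$, Huang and Yau [11] bounded the drift of the kernel by $N^{-1}$ up to logarithms; see also [12]. Other scalings in supervised learning are treated in [13, 14].

These works leave open the range $s<1/2$ for nonlinear PDEs. The difficulty is that the initial output diverges like $N^{1/2-s}$. For an equation of degree $p$, the energy inequality then allows the parameters to move a distance $N^{p(1/2-s)}$. For the KdV equation with $s<1/4$, this exceeds the norm of the whole output layer.

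We show that the distance travelled is in fact $O(1)$, for every polynomial equation and every $s$. We then find the exact order of the drift of $K$ on $[0,T]$:

| | linear PDE | polynomial PDE of degree $p\ge2$ |
|---|---|---|
| $s\le1/2$ | $N^{-2s}$ | $N^{p(1-2s)}$ |
| $s>1/2$ | tends to $0$ | tends to a limit given by a scalar ODE |
| (II) holds iff | $s>0$ | $s>1/2$ and (10) holds |

Several ideas are borrowed. The factorization of $K$ appears in [8], and the cancellation in the third-order kernel is the mechanism of [11, 12]. Moment bounds come from [15]. Bounding gradient curves by curves of minimal slope is the method of Kurdyka and D'Acunto [16, 17]. The new ingredients are a length bound that is uniform in the scale of the output (Lemma C.4) and a matching lower bound for the drift at every depth (Appendix D).

Section 2 states the results, and Section 3 applies them to the two equations studied in [7]. Section 4 discusses their scope. The proofs are in the appendices.

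## 2. The neural tangent kernel for general PDEs

Consider a problem of order at most $n$ on $\Omega\subset\mathbb R^d$,

$$\mathcal F[q]=f\ \text{ in }\Omega,\qquad \mathcal B[q]=g\ \text{ on }\partial\Omega. \tag{1}$$

Fix finitely many distinct sample points $x_j$. The *jet* of a function $q$ is

$$\mathcal Jq=(\partial^\gamma q(x_j))_{j,\,|\gamma|\le n}\in\mathbb R^M,$$

and $e=\mathcal J1$ is the jet of the constant function $1$. The sampled residuals form a vector $R(\mathcal Jq)$, where $R:\mathbb R^M\to\mathbb R^m$ is assumed to be $C^2$. A residual may involve several points, as with periodic boundary conditions. Positive loss weights are absorbed into $R$; this changes the kernel of [7] only by fixed diagonal factors. Put $\ell=\frac12|R|^2$.

The network has $L\ge1$ hidden layers of width $N$:

$$h^1=W^{(0)}x+b^{(0)},\qquad h^{l+1}=N^{-1/2}W^{(l)}\sigma(h^l)+b^{(l)},\qquad q=N^{-s}a\cdot\sigma(h^L)+c. \tag{2}$$

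The case $L=1$ is the network of [7]. Write $\theta=(w,c)$, where $w$ collects all parameters except $c$. The entries of $w(0)$ are independent $\mathcal N(0,1)$, and $c(0)=0$.

A function is *polynomially smooth* if it is $C^\infty$ and its derivatives of every order, including order zero, grow at most polynomially. We assume that $\sigma$ is polynomially smooth and is not a polynomial. Examples are $\tanh$, $\sin$ and softplus. All parameters are trained by

$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L=\ell(z),\qquad z=\mathcal Jq. \tag{3}$$

Set

$$\lambda=N^{1/2-s},\qquad u=\mathcal J\big(N^{-1/2}a\cdot\sigma(h^L)\big),\qquad\text{so that}\quad z=\lambda u+ce.$$

We use three Gram matrices:

$$K=\big(\nabla_\theta R_i(z)\cdot\nabla_\theta R_j(z)\big),\qquad G=(\nabla_\theta z_i\cdot\nabla_\theta z_j),\qquad\Theta=(\nabla_wu_i\cdot\nabla_wu_j).$$

Here $K$ is the NTK of the PINN. We call $G$ the *jet kernel*. It is a differential NTK in the terminology of Jin and Wu [18].

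**Lemma 2.1.** *The flow (3) exists for all $t\ge0$. It satisfies $\dot z=-G\nabla\ell(z)$ and $\frac d{dt}R(z)=-KR(z)$, where*

$$K=DR(z)\,G\,DR(z)^T,\qquad G=\lambda^2\Theta+ee^T. \tag{4}$$

*Moreover,*

$$-\dot{\mathcal L}=|\dot\theta|^2=\nabla\ell^TG\nabla\ell,\qquad\int_{t_0}^{t_1}|\dot\theta|\,dt\le\big((t_1-t_0)\mathcal L(t_0)\big)^{1/2}. \tag{5}$$

*Proof.* See Appendix A. ∎

Limits are taken as $N\to\infty$ with all other data fixed. We use the usual symbols $O_P$ and $o_P$. A sequence $X_N$ is *bounded below in probability* if $\lim_{\delta\downarrow0}\limsup_N\mathbb P(|X_N|\le\delta)=0$. We write $X_N\asymp_Pr_N$ if $X_N/r_N$ is both $O_P(1)$ and bounded below in probability. The drift of $K$ is

$$\Delta_TK=\sup_{0\le t\le T}\|K(t)-K(0)\|,$$

and $\Delta_TG$ is defined likewise. Finally, let

$$k(c)=\frac d{dc}R(ce)\in\mathbb R^m.$$

We begin with initialization.

**Theorem 2.2.** *There are positive definite matrices $\Theta^*$ and $\Sigma$ such that $\Theta(0)\to\Theta^*$ in probability and $u(0)\to U\sim\mathcal N(0,\Sigma)$ in law. Furthermore:*

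*(i) If $s>1/2$, then $K(0)\to k(0)k(0)^T$ in probability.*

*(ii) Let $s\le1/2$, and let $R$ be polynomial of degree $p\ge1$, with homogeneous part $R^{\rm top}$ of degree $p$. Put*

$$(R^\circ,H)=\begin{cases}(R^{\rm top},\ \Theta^*),&s<1/2,\\ (R,\ \Theta^*+ee^T),&s=1/2.\end{cases} \tag{6}$$

*Then $N^{-p(1-2s)}K(0)\to DR^\circ(U)\,H\,DR^\circ(U)^T$ in law.*

*Consequently, for polynomial $R$ of degree $p\ge1$, property (I) holds if and only if $s>1/2$, or $s=1/2$ and $p=1$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The homogeneity-dependent thresholds in [7, Theorem 2.2] are therefore unnecessary. Theorem 2.2 is mainly preparatory. The case $s=1/2$, $L=1$ is in [8], and positivity of such kernels is studied in [6, 18].

For training we use the following conditions on the equation.

* **(D)** $R$ is definable in an o-minimal expansion of the real field [19].
* **(PL)** For some $\rho>0$, we have $|\nabla\ell|^2\ge2\rho(\ell-\ell_*)$ on $\mathbb R^M$, where $\ell_*=\inf\ell$.

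We call $R$ *admissible* if it satisfies (D), or if it satisfies (PL) and $|R(z)|\le C(1+|z|)$.

Condition (D) holds for all polynomial equations, including fully nonlinear ones. It also holds for every $C^2$ map built from polynomials, quotients, roots, $\exp$ and $\log$ [20]. The dependence of the equation on $x$ is unrestricted.

Condition (PL) holds for every affine $R$. It also holds for problems in *solved form*, meaning that for each $i$ there is a coordinate $z_{j(i)}$ with

$$\partial R_{i'}/\partial z_{j(i)}=\beta_i\delta_{ii'}\quad\text{for all }i',$$

where $\beta_i\ne0$ is constant. Indeed, in that case $|\nabla\ell|^2\ge\sum_i\beta_i^2R_i^2$ and $\ell_*=0$. Typical examples are evolution equations solved for their highest time derivative, with Dirichlet or periodic data.

**Theorem 2.3.** *Let $s\in\mathbb R$. If $s\le1/2$, assume that $R$ is admissible.*

*(i) For every $T<\infty$,*

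$$\int_0^T|\dot\theta|\,dt=O_P(1),\qquad\Delta_TG=O_P(N^{-2s}). \tag{7}$$

*(ii) If $s\le1/2$ and (PL) also holds, then (7) holds with $T=\infty$. Moreover, let $2\mu$ be the least eigenvalue of $\Theta^*$. With probability tending to one,*

$$\mathcal L(t)-\ell_*\le\exp\big(-2\mu\rho N^{1-2s}t\big)\,(\mathcal L(0)-\ell_*)\quad\text{for all }t\ge0. \tag{8}$$

*Proof.* See Appendix C. ∎

The next theorem shows that (7) is optimal and decides (II).

**Theorem 2.4.** *Let $0<T<\infty$, and let $R$ be polynomial of degree $p\ge1$. Assume that some residual of degree $p$, say $R_1$, involves only one sample point $x_1$. (This is automatic for differential operators in (1).)*

*(i) If $s\le1/2$, then*

$$\Delta_TG\asymp_PN^{-2s},\qquad\Delta_TK\asymp_P\begin{cases}N^{-2s},&p=1,\\N^{p(1-2s)},&p\ge2.\end{cases} \tag{9}$$

*Under (PL), and in particular when $p=1$, this also holds with $T=\infty$.*

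*(ii) If $s>1/2$, then $\sup_{t\le T}\|K(t)-k(\bar c(t))k(\bar c(t))^T\|\to0$ in probability, where*

$$\dot{\bar c}=-k(\bar c)\cdot R(\bar ce),\qquad\bar c(0)=0.$$

*This part holds for every $C^2$ map $R$.*

*(iii) For $p=1$, property (II) holds if and only if $s>0$. For $p\ge2$, it holds if and only if $s>1/2$ and*

$$k\text{ is constant}\qquad\text{or}\qquad k(0)\cdot R(0)=0. \tag{10}$$

*Proof.* See Appendix D. ∎

**Remark 2.** For linear equations, this improves [7, Theorem 2.3] from $s>1/4$ to the optimal range $s>0$, and improves its rate by a factor $\sqrt N$. No assumption on the trajectory remains. The depth is arbitrary, and for $s\le1/2$ the estimate covers all times.

**Remark 3.** For nonlinear polynomial equations and $1/4<s\le1/2$, the conclusion of [7, Theorem 2.3] fails under our initialization. That theorem is conditional, and its width-independent bound on the parameters does not hold for Gaussian weights. In addition, the proof of its Lemma C.4 treats the entries of $DR(z(t))$ as independent of time.

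The statement that does extend to nonlinear equations is (7). For example, if $R$ is admissible and $DR$ is bounded, then

$$\sup_{t\le T}\big\|K(t)-DR(z(t))\,G(0)\,DR(z(t))^T\big\|=O_P(N^{-2s}).$$

## 3. Some examples

In this section $y$ denotes physical time. There is at least one interior point and one initial point, and all loss weights equal one.

### 3.1. NTK of the sine-Gordon equation

The first example of [7] is

$$q_{yy}-q_{xx}=\sin q,\qquad q(x,0)=q_0(x)=4\arctan\big(\exp(\sqrt2x)\big). \tag{11}$$

Its residual map is in solved form and has linear growth, so Theorem 2.3 applies. The jet kernel is asymptotically constant for every $s>0$. For every $s\le1/2$, the loss decays exponentially to zero with probability tending to one. Nevertheless, no choice of $s$ makes the NTK constant.

**Proposition 3.1.** *For problem (11) and $0<T<\infty$, we have $\Delta_TK\asymp_PN^{1-2s}$ if $s\le1/2$, and $\Delta_TK\asymp_P1$ if $s>1/2$.*

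*Proof.* See Appendix E. ∎

### 3.2. NTK of the KdV equation

The second example is

$$q_y+6qq_x+q_{xxx}=0,\qquad q(-5,y)=q(5,y),\qquad q(x,0)=q_0(x).$$

Here $p=2$, the problem is in solved form, and $k$ is constant. Hence each of (I) and (II) holds exactly when $s>1/2$. The ranges given in [7] are $s\ge3/4$ and $s>1/4$, respectively.

For every $s\le1/2$, the loss decays exponentially to zero with probability tending to one, and

$$\Delta_\infty G\asymp_PN^{-2s},\qquad\Delta_\infty K\asymp_PN^{2-4s}.$$

The experiments in [7] report a decreasing drift for both equations at some values $s<1/2$. We have not reproduced those computations, which use finite widths and step sizes. Our statements concern the flow (3) as $N\to\infty$.

## 4. Conclusions and discussions

By (4), the NTK can move through the jet kernel or through the linearization of the equation. For polynomial equations, the first effect vanishes exactly when $s>0$. The second is absent for linear equations, and rules out (II) for all nonlinear polynomial equations when $s\le1/2$. For $s>1/2$ it acts only through the output bias.

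The results concern gradient flow with a fixed depth and a fixed sample set. Estimate (8) controls the training loss, not the error between sample points. The upper bound (7) covers all admissible equations, whereas the exact classification is proved for polynomial equations and for (11).

## Appendix A. Proof of Lemma 2.1

The identities follow from the chain rule and $z=\lambda u+ce$. The inequality in (5) follows from Cauchy–Schwarz and $\mathcal L\ge0$. The vector field $\nabla\mathcal L$ is locally Lipschitz, and (5) prevents escape to infinity in finite time. ∎

## Appendix B. Proof of Theorem 2.2

We define *program vectors*, with values in $\mathbb R^N$, and *program scalars*. They are the functions of $w$ obtained by a finite sequence of the following rules, where the sequence does not depend on $N$.

1. The vectors $a$, $b^{(l)}$ and the columns of $W^{(0)}$ are program vectors.
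2. A polynomially smooth function of program vectors and scalars, applied coordinatewise, is a program vector.
3. If $\mathbf x$ is a program vector and $l\ge1$, so are $N^{-1/2}W^{(l)}\mathbf x$ and $N^{-1/2}W^{(l)T}\mathbf x$.
4. The average $\langle\mathbf x\rangle=N^{-1}\sum_\alpha\mathbf x_\alpha$ of a program vector is a program scalar.

By rules 2 and 4, sums and products of program scalars are program scalars. We use the following special case of the master theorem of Golikov and Yang [15, Theorem 3.7].

**Master theorem.** *If $w$ has independent standard Gaussian entries, every program scalar converges to a finite deterministic limit in $L^r$, for every $1\le r<\infty$.*

**Lemma B.1.** *If $F$ and $F'$ are program scalars, so is $\Gamma(F,F')=N\nabla F\cdot\nabla F'$.*

*Proof.* Apply backpropagation to the program for $F$. To a vector node $\mathbf x$ attach the total derivative $\bar{\mathbf x}=N\partial F/\partial\mathbf x$. To a scalar node $\zeta$ attach $\bar\zeta=\partial F/\partial\zeta$. Start from $\bar F=1$. The chain rule gives the following contributions, where $\odot$ is the coordinatewise product.

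* A node $\zeta=\langle\mathbf x\rangle$ adds $\bar\zeta\mathbf 1$ to $\bar{\mathbf x}$.
* A node $\mathbf y=\phi(\mathbf x,\dots;\zeta,\dots)$ adds $\bar{\mathbf y}\odot\partial_{\mathbf x}\phi$ to $\bar{\mathbf x}$ and $\langle\bar{\mathbf y}\odot\partial_\zeta\phi\rangle$ to $\bar\zeta$.
* A node $\mathbf y=N^{-1/2}W\mathbf x$ adds $N^{-1/2}W^T\bar{\mathbf y}$ to $\bar{\mathbf x}$ and $N^{-3/2}\bar{\mathbf y}\mathbf x^T$ to $\nabla_WF$. The transposed case is symmetric.

By backward induction, all barred quantities are program vectors or scalars. Thus the gradient in a vector parameter is $N^{-1}$ times a program vector. The gradient in a matrix parameter is a finite sum of terms $N^{-3/2}\mathbf x\mathbf y^T$ with program vectors $\mathbf x,\mathbf y$. Hence $\Gamma(F,F')$ is a finite sum of terms $\langle\mathbf x\odot\mathbf x'\rangle$ and $\langle\mathbf x\odot\mathbf x'\rangle\langle\mathbf y\odot\mathbf y'\rangle$. ∎

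By Faà di Bruno's formula, there is a polynomially smooth map $S:\mathbb R^M\to\mathbb R^M$ with $\mathcal J(\sigma\circ h)=S(\mathcal Jh)$. From now on, $h^l_\alpha\in\mathbb R^M$ denotes the jet of neuron $\alpha$ in layer $l$, and $h_\alpha=h_\alpha^L$. By (2), each jet coordinate of a layer is a program vector. Therefore

$$\hat u_i:=N^{-1/2}u_i=\langle a\odot S_i(h^L)\rangle\qquad\text{and}\qquad\Theta_{ij}=\Gamma(\hat u_i,\hat u_j)$$

are program scalars. In particular, $\Theta(0)$ converges to a deterministic matrix $\Theta^*$.

**Lemma B.2.** *There is a centered Gaussian vector $Z$, whose support contains the jets of all affine functions, such that at initialization*

$$N^{-1}\sum_\alpha\phi(h_\alpha)\to\mathbb E\phi(Z)$$

*in probability for every continuous $\phi$ of polynomial growth. The matrix $\Sigma=\mathbb E[S(Z)S(Z)^T]$ is positive definite.*

*Proof.* We argue by induction on the layer, writing $Z^l$ and $\Sigma^l$. The jets $h^1_\alpha$ are independent jets of affine functions with standard Gaussian coefficients. So the first assertion holds for $l=1$.

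Suppose it holds in layer $l$. Positivity follows by a classical argument [21]. If $A^T\Sigma^lA=0$, then $A\cdot\mathcal J\sigma(\xi\cdot x+y)=0$ for all $\xi\in\mathbb R^d$ and $y\in\mathbb R$. Differentiation at $\xi=0$ gives

$$\sigma^{(|\beta|)}(y)\,A\cdot\mathcal Jx^\beta=0$$

for every multi-index $\beta$. No derivative of $\sigma$ vanishes identically, and the jets of polynomials span $\mathbb R^M$ by Hermite interpolation. Hence $A=0$.

Given the earlier layers, the $h^{l+1}_\alpha$ are independent centered Gaussian vectors with covariance

$$N^{-1}\sum_\beta S(h^l_\beta)S(h_\beta^l)^T+ee^T\ \longrightarrow\ \Sigma^l+ee^T.$$

Chebyshev's inequality, applied conditionally, gives the first assertion with $Z^{l+1}\sim\mathcal N(0,\Sigma^l+ee^T)$. This law has full support. ∎

*Proof of Theorem 2.2.* Call all parameters other than $a,c$ *hidden*. Given the hidden parameters,

$$u(0)\sim\mathcal N(0,\Sigma_N),\qquad\Sigma_N=N^{-1}\sum_\alpha S(h_\alpha)S(h_\alpha)^T\to\Sigma. \tag{12}$$

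Thus $u(0)\to U$ in law. The gradients in $a$ contribute $\Sigma_N$ to $\Theta(0)$, so $\Theta^*\succeq\Sigma\succ0$.

If $s>1/2$, then $z(0)\to0$ and $G(0)\to ee^T$. This gives (i).

For $s\le1/2$, put

$$v=z/\lambda,\qquad\widehat G=\lambda^{-2}G=\Theta+\lambda^{-2}ee^T,\qquad R_\lambda(v)=\lambda^{-p}R(\lambda v).$$

Then $v(0)=u(0)$, $\widehat G(0)\to H$, and the coefficients of $R_\lambda$ converge to those of $R^\circ$. Part (ii) follows from

$$K=\lambda^{2p}DR_\lambda(v)\,\widehat G\,DR_\lambda(v)^T. \tag{13}$$

Since $H\succ0$, the nonnegative polynomial

$$P(v)=\operatorname{tr}\big(DR^\circ(v)\,H\,DR^\circ(v)^T\big) \tag{14}$$

is nonzero and has degree exactly $2p-2$. Hence $P(U)>0$ almost surely, and $K(0)$ diverges if $s<1/2$. If $s=1/2$, the limit is constant for $p=1$ and has a nonconstant trace for $p\ge2$. ∎

## Appendix C. Proof of Theorem 2.3

The first two lemmas concern the network on a ball $\mathbb B=\{w:|w-w(0)|\le B\}$, where $B$ is any fixed number. Write $X_N\prec r_N$ if $\mathbb P(|X_N|>N^\varepsilon r_N)\to0$ for every $\varepsilon>0$.

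**Lemma C.1.** *Every program vector $\mathbf x$ and every program scalar $F$ satisfy*

$$\sup_{\mathbb B}|\mathbf x-\mathbf x(0)|\prec1,\qquad\sup_{\mathbb B}|F-F(0)|\prec N^{-1/2},$$

*where $(0)$ denotes the value at $w(0)$. In particular, $F$ converges in probability to its deterministic limit uniformly on $\mathbb B$.*

*Proof.* For every $j$ we have $\|\mathbf x(0)\|_\infty^{2j}\le N\langle\mathbf x(0)^{2j}\rangle=O_P(N)$. Hence $\|\mathbf x(0)\|_\infty\prec1$. Also $F(0)=O_P(1)$.

We now use induction over the four rules. Rule 1 is immediate, and rule 4 follows from Cauchy–Schwarz.

In rule 2, the induction hypothesis shows that all coordinates of all arguments are $\prec1$, uniformly on $\mathbb B$. The relevant Lipschitz constant is therefore $\prec1$. A scalar increment $\prec N^{-1/2}$, repeated in $N$ coordinates, has Euclidean norm $\prec1$. So the increment of the output is $\prec1$.

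In rule 3, use $\|W(0)\|=O_P(\sqrt N)$ and

$$N^{-1/2}|W\mathbf x-W(0)\mathbf x(0)|\le N^{-1/2}(\|W(0)\|+B)\,|\mathbf x-\mathbf x(0)|+B\|\mathbf x(0)\|_\infty.$$

The transposed case is identical. ∎

**Lemma C.2.** *Let $\Xi_{ijk}=N\nabla\Theta_{ij}\cdot\nabla u_k$. Then*

$$\mathbb E\,\Xi_{ijk}(0)^2=O(1),\qquad\sup_{\mathbb B}\big(|\Xi_{ijk}|+|\nabla\Xi_{ijk}|\big)=O_P(1).$$

*Proof.* We have $\Xi_{ijk}=\sqrt NF$ with the program scalar $F=\Gamma(\Theta_{ij},\hat u_k)$. Under the isometry $a\mapsto-a$, the function $\hat u$ is odd, so $\Theta$ is even and $F$ is odd. Thus $\mathbb EF(0)=0$.

The Gaussian Poincaré inequality and the master theorem give

$$\mathbb E\,\Xi_{ijk}(0)^2\le N\,\mathbb E|\nabla F(0)|^2=\mathbb E\,\Gamma(F,F)(0)=O(1).$$

By Lemma C.1, $|\nabla\Xi_{ijk}|^2=\Gamma(F,F)$ is $O_P(1)$ uniformly on $\mathbb B$. Integration along segments from $w(0)$ completes the proof. ∎

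The next two lemmas are deterministic. They use three standard facts about o-minimal structures [19].

* A definable family of nonempty sets has a definable selection.
* A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
* In a definable family of such functions, the number of pieces is uniformly bounded.

For a nonnegative homogeneous polynomial, Euler's identity gives $z\cdot\nabla\ell\ge0$. The next lemma shows that an approximate form holds at high levels of every definable function. Similar curve arguments occur in the study of asymptotic critical values [22].

**Lemma C.3.** *Assume (D). For every $\varepsilon>0$ there is $E>0$ such that*

$$\ell(z)\ge E\quad\Longrightarrow\quad z\cdot\nabla\ell(z)\ge-\varepsilon|z|\,|\nabla\ell(z)|.$$

*Proof.* Otherwise $\ell$ is unbounded on the definable set $Y=\{z:z\cdot\nabla\ell<-\varepsilon|z||\nabla\ell|\}$. Then $\ell(Y)$ contains a half-line. Select a point of $Y$ definably on each high level of $\ell$. These points tend to infinity, because $\ell$ is bounded on compact sets.

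By monotonicity, we can parametrize the tail of this curve by its norm. We obtain a definable $C^1$ curve $r\omega(r)\in Y$ with $|\omega|=1$ and $\ell(r\omega(r))\to\infty$.

Each function $r\omega_i'(r)$ is definable, so it has a limit in $[-\infty,\infty]$. A nonzero limit would make $\omega_i$ unbounded. Hence $r\omega'(r)\to0$, and for large $r$,

$$\frac d{dr}\ell(r\omega)=\nabla\ell\cdot(\omega+r\omega')\le(-\varepsilon+r|\omega'|)\,|\nabla\ell|\le0.$$

This contradicts $\ell(r\omega(r))\to\infty$. ∎

**Lemma C.4.** *Assume (D), and put $\ell_\lambda(v)=\ell(\lambda v)$. Fix $r>0$ and a symmetric matrix $H\succeq2\mu I$, with $\mu>0$. There are $B_1,E>0$ and $\eta\in(0,\mu]$, independent of $\lambda>0$, with the following property. Suppose that on $[0,t_1]$,*

$$\dot v=-\widehat G(t)\nabla\ell_\lambda(v),\qquad|v(0)|\le r,\qquad\|\widehat G(t)-H\|\le\eta,\qquad\ell_\lambda(v(t))\ge E,$$

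*where $\widehat G$ is continuous and symmetric. Then $\int_0^{t_1}|\nabla\ell_\lambda(v)|\,dt\le B_1$.*

*Proof.* Choose $r_1$ with $r_1^2/\|H\|>r^2\|H^{-1}\|+1$. In particular $r_1>r$.

*Step 1: a bound while $|v|\le r_1$.* For each value $y$ taken by $\ell_\lambda$ on this ball, select a minimizer $\gamma_\lambda(y)$ of $|\nabla\ell_\lambda|$ on the compact set $\{|v|\le r_1,\ \ell_\lambda(v)=y\}$. Make the selection definable in $(\lambda,y)$.

Apart from finitely many points, the domain of $\gamma_\lambda$ consists of at most $n_0$ intervals on which every coordinate of $\gamma_\lambda$ is $C^1$ and monotone. The number $n_0$ does not depend on $\lambda$. Thus

$$\int|\gamma_\lambda'|\,dy\le2r_1Mn_0.$$

On these intervals, differentiating $\ell_\lambda(\gamma_\lambda(y))=y$ gives $|\nabla\ell_\lambda(\gamma_\lambda)|\,|\gamma_\lambda'|\ge1$.

Let $y(t)=\ell_\lambda(v(t))$. Since $\widehat G\succeq\mu I$, we have $-\dot y\ge\mu|\nabla\ell_\lambda(v)|^2$. Only finitely many times with $\nabla\ell_\lambda(v)\ne0$ correspond to the exceptional values of $y$. At all other such times, minimality of $\gamma_\lambda$ gives

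$$|\nabla\ell_\lambda(v)|\le|\nabla\ell_\lambda(v)|^2\,|\gamma_\lambda'(y)|\le\mu^{-1}|\gamma_\lambda'(y)|\,(-\dot y).$$

As $y(t)$ is monotone, $\int|\nabla\ell_\lambda(v)|\,dt\le B_1:=2r_1Mn_0/\mu$ up to the first exit from the ball. Note that $B_1$ does not depend on $E$ or $\eta$.

*Step 2: there is no exit.* Choose $\varepsilon>0$ and $\eta\in(0,\mu]$ with

$$2(\varepsilon+\eta\|H^{-1}\|)\,r_1B_1\le1,$$

and take $E$ from Lemma C.3. The implication in that lemma is invariant under $z=\lambda v$, so it holds for every $\ell_\lambda$ with the same $E$. Before the exit time,

$$\frac d{dt}\,v^TH^{-1}v=-2v\cdot\nabla\ell_\lambda-2v^TH^{-1}(\widehat G-H)\nabla\ell_\lambda\le2(\varepsilon+\eta\|H^{-1}\|)\,r_1|\nabla\ell_\lambda|.$$

By Step 1, $v^TH^{-1}v\le r^2\|H^{-1}\|+1<r_1^2/\|H\|$. So $|v|$ never reaches $r_1$. ∎

*Proof of Theorem 2.3.* We first bound the length of the path. If $s>1/2$, then $\mathcal L(0)=O_P(1)$, and (5) suffices.

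Let $s\le1/2$, so that $\lambda\ge1$. Use $H$ from (6), $v=z/\lambda$ and $\widehat G=\lambda^{-2}G$. By Lemma 2.1,

$$\dot v=-\widehat G\nabla\ell_\lambda(v),\qquad|\dot\theta|^2=\nabla\ell_\lambda^T\widehat G\nabla\ell_\lambda.$$

Fix $r>0$. Under (D), take $B_1,E,\eta$ from Lemma C.4. Otherwise put $\eta=\mu$. For a constant $B$ chosen below, consider the event

$$|u(0)|\le r,\qquad\sup_{\mathbb B}\|\widehat G-H\|\le\eta. \tag{15}$$

Whatever the value of $B$, its probability tends to $\mathbb P(|U|\le r)$ by Lemma C.1. We work on this event, up to the first time at which the path of $\theta$ has length $B$. Until then $w\in\mathbb B$.

*Case (D).* The times with $\mathcal L\ge E$ form an initial interval, possibly empty. By Lemma C.4, they contribute at most $(2\|H\|)^{1/2}B_1$ to the length. By (5), the remaining times in $[0,T]$ contribute at most $(TE)^{1/2}$.

*Case (PL).* Here $-\dot{\mathcal L}=|\dot\theta|^2\ge2\mu\rho\lambda^2(\mathcal L-\ell_*)$, which gives (8). While $\mathcal L>\ell_*$, it also gives

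$$|\dot\theta|\le\frac{-\dot{\mathcal L}}{\lambda\sqrt{2\mu\rho(\mathcal L-\ell_*)}}.$$

The flow is stationary if $\mathcal L=\ell_*$. So the length after any time $t_0$ is at most

$$\frac1\lambda\Big(\frac{2\mathcal L(t_0)}{\mu\rho}\Big)^{1/2}. \tag{16}$$

If (D) holds, we may therefore replace $(TE)^{1/2}$ above by $(2E/(\mu\rho))^{1/2}$. If instead $|R(z)|\le C(1+|z|)$, then (16) with $t_0=0$ is at most $C(1+r)/\sqrt{\mu\rho}$.

In every case the resulting bound is independent of $B$ and $N$. Choose $B$ larger than this bound. Then on (15) the length does not reach $B$ on $[0,T]$, or on $[0,\infty)$ under (PL). Letting $r\to\infty$ proves the length assertions and (8). Consequently, the estimates of Lemmas C.1 and C.2 hold uniformly along the path.

It remains to bound the drift, for any $s$. Write $\dot w=\sum_k\xi_k\nabla u_k$ with $\xi=-\lambda\nabla\ell(z)$. With probability tending to one, $\Theta\succeq\mu I$ along the path. Hence

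$$|\dot w|^2=\xi^T\Theta\xi\ge\mu|\xi|^2,\qquad\dot\Theta_{ij}=N^{-1}\sum_k\Xi_{ijk}\xi_k.$$

By Lemma C.2,

$$\sup_{t\le T}\|\Theta(t)-\Theta(0)\|\le O_P(N^{-1})\int_0^T|\dot w|\,dt=O_P(N^{-1}).$$

Now (7) follows from (4) and $\lambda^2/N=N^{-2s}$. ∎

## Appendix D. Proof of Theorem 2.4

Fix a nonzero value $A\in\mathbb R^M$ of $\nabla R_1^{\rm top}$. It is supported on the jet coordinates at $x_1$. Put

$$\psi=A\cdot S,\qquad\psi_\alpha=\psi(h_\alpha),\qquad\Xi_k=\sum_{i,j}A_iA_j\Xi_{ijk}.$$

The symbol $\nabla'$ denotes the gradient in the hidden parameters. In the next two lemmas, everything is evaluated at initialization.

**Lemma D.1.** *Let $\kappa_\alpha=\nabla'|\nabla'\psi_\alpha|^2\cdot\nabla'\psi_\alpha$. There is $c_0>0$ such that $N^{-1}\sum_\alpha\kappa_\alpha^2\ge c_0$ with probability tending to one.*

*Proof.* Let $V^\alpha_{ij}=\nabla'h_{\alpha,i}\cdot\nabla'h_{\alpha,j}$. With derivatives of $\psi$ evaluated at $h_\alpha$, the chain rule gives

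$$\kappa_\alpha=2D^2\psi[V^\alpha\nabla\psi,V^\alpha\nabla\psi]+\sum_{i,j,k}\partial_i\psi\,\partial_j\psi\,\partial_k\psi\ \nabla'V_{ij}^\alpha\cdot\nabla'h_{\alpha,k}.$$

If $L=1$, then $V^\alpha$ is a constant matrix $V\succeq ee^T$, and the last sum vanishes.

If $L\ge2$, then $h_\alpha=\tilde u+b_\alpha^{(L-1)}e$. Here $\tilde u$ is the analogue of $u$ for the network with $L-1$ hidden layers whose output weights are row $\alpha$ of $W^{(L-1)}$. Apply Theorem 2.2 and Lemma C.2 to that network. They show that $V^\alpha$ converges to a deterministic $V\succeq ee^T$, and that the last sum is $O_P(N^{-1})$.

In both cases, for fixed $\alpha$,

$$\kappa_\alpha=\kappa(h_\alpha)+o_P(1),\qquad\kappa:=2D^2\psi[V\nabla\psi,V\nabla\psi].$$

By exchangeability, $\mathbb E|\min(\kappa_\alpha^2,1)-\min(\kappa(h_\alpha)^2,1)|$ does not depend on $\alpha$, and it tends to zero. Lemma B.2 then yields

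$$N^{-1}\sum_\alpha\min(\kappa_\alpha^2,1)\to\mathbb E\min(\kappa(Z)^2,1).$$

It suffices to find an affine function at whose jet $\kappa\neq0$.

Let $\nu$ be the highest order of a derivative occurring in $A$, and let $\pi(\xi)=\sum_{|\gamma|=\nu}A_\gamma\xi^\gamma$. Use the index $0$ for the jet coordinate giving the value at $x_1$. By Faà di Bruno's formula, $\psi(h)$ is a polynomial in the other coordinates, with coefficients depending on $h_0$. Its part of highest degree has degree $\nu$ and equals $\sigma^{(\nu)}(h_0)\,\pi(\nabla_xh(x_1))$.

Differentiating in any coordinate other than $h_0$ lowers this degree. Hence, at the jet of $y+r\,\xi\cdot(x-x_1)$, the function $\kappa$ is a polynomial in $r$ whose coefficient of $r^{3\nu}$ is

$$2V_{00}^2\,\sigma^{(\nu+2)}(y)\,\sigma^{(\nu+1)}(y)^2\,\pi(\xi)^3.$$

We have $V_{00}\ge1$ and $\pi\not\equiv0$. The factor in $y$ is the derivative of $\frac13(\sigma^{(\nu+1)})^3$, which is nonconstant because $\sigma$ is not a polynomial. So the coefficient is nonzero for suitable $y,\xi$. ∎

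**Lemma D.2.** *Let $s\le1/2$ and $\Phi_\lambda=\frac12|R_\lambda|^2$. Then $X=\sum_k\Xi_k\,\partial_k\Phi_\lambda(u)$ is bounded below in probability.*

*Proof.* Let $\mathbb E_a$ denote expectation given the hidden parameters, and put $\partial_\alpha=\partial/\partial a_\alpha$. A nonzero polynomial $Y$ in $a$ of degree at most $D$ satisfies, for $j\ge1$ and $\varepsilon>0$,

$$\sum_\alpha\mathbb E_a(\partial_\alpha^jY)^2\le D^j\,\mathbb E_aY^2,\qquad(\mathbb E_aY^4)^{1/2}\le3^D\,\mathbb E_aY^2, \tag{17}$$

$$\mathbb P_a\big(|Y|\le\varepsilon(\mathbb E_aY^2)^{1/2}\big)\le C_D\,\varepsilon^{1/D}. \tag{18}$$

The first inequality follows from the Hermite expansion, and the second is Gaussian hypercontractivity. The third is the Carbery–Wright inequality [23], in which $C_D$ does not depend on the dimension.

We have

$$A^T\Theta A=N^{-1}\sum_\alpha\psi_\alpha^2+N^{-1}\Big|\sum_\alpha a_\alpha\nabla'\psi_\alpha\Big|^2.$$

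Hence $\Xi_k=N\nabla(A^T\Theta A)\cdot\nabla u_k$ is a polynomial of degree at most three in $a$, and

$$t_{\alpha k}:=\partial_\alpha^3\Xi_k=6N^{-1/2}\,\nabla'|\nabla'\psi_\alpha|^2\cdot\nabla'S_k(h_\alpha).$$

The vector $t_\alpha=(t_{\alpha k})_k$ does not depend on $a$, and $A\cdot t_\alpha=6N^{-1/2}\kappa_\alpha$. By Lemma C.2 and Markov's inequality, $\mathbb E_a\Xi_k^2=O_P(1)$. By (17), $\sum_\alpha|t_\alpha|^2=O_P(1)$.

The polynomial $X$ has degree at most $2p+2$ in $a$. By (17) and (18), it suffices to show that $\sum_\alpha\mathbb E_a(\partial_\alpha^3X)^2$ exceeds a positive constant with probability tending to one. Put $g=\nabla\Phi_\lambda$. Leibniz's rule gives

$$\partial_\alpha^3X=t_\alpha\cdot g(u)+\sum_{j=1}^3\binom3j\sum_k\partial_\alpha^{3-j}\Xi_k\ \partial_\alpha^j[g_k(u)]. \tag{19}$$

*The terms with $j\ge1$ are negligible.* Put $\delta=N^{-1/2}\max_\alpha|S(h_\alpha)|$, so that $\delta\prec N^{-1/2}$. Since $u$ is linear in $a$,

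$$|\partial_\alpha^j[g_k(u)]|\le C\delta^j(1+|u|)^{2p}.$$

All conditional moments of $u$ are $O_P(1)$ by (12). Cauchy–Schwarz and the second inequality in (17) give

$$\sum_\alpha\mathbb E_a\big(\partial_\alpha^{3-j}\Xi_k\ \partial_\alpha^j[g_k(u)]\big)^2\le O_P(1)\,\delta^{2j}\sum_\alpha\mathbb E_a(\partial_\alpha^{3-j}\Xi_k)^2.$$

For $j=1,2$ this is $O_P(1)\delta^{2j}$, by the first inequality in (17). For $j=3$ it is $O_P(1)N\delta^6$. Each of these tends to zero in probability.

*The first term.* Let $\Phi=\frac12|R^\circ|^2$. By (12),

$$\mathbb E_a[g(u)g(u)^T]\to\Lambda:=\mathbb E[\nabla\Phi(U)\nabla\Phi(U)^T].$$

Suppose $\Lambda\xi=0$. Since $U$ has full support, $\Phi$ is constant on every line parallel to $\xi$. The polynomial $R^\circ_1$ is then bounded, hence constant, on each such line. Thus $\xi\cdot\nabla R_1^\circ\equiv0$. Taking the homogeneous part of degree $p-1$ gives $\xi\cdot A=0$.

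So $A\perp\ker\Lambda$, which implies $\Lambda\succeq c_1AA^T$ for some $c_1>0$. Therefore

$$\sum_\alpha\mathbb E_a(t_\alpha\cdot g(u))^2\ge c_1\sum_\alpha(A\cdot t_\alpha)^2-o_P(1)\sum_\alpha|t_\alpha|^2=\frac{36c_1}N\sum_\alpha\kappa_\alpha^2-o_P(1).$$

Lemma D.1 and the triangle inequality in (19) finish the proof. ∎

We shall use the following observation three times. Suppose that, uniformly for $\tau\in[0,T]$,

$$Y_N(\tau)-Y_N(0)=-\tau X_N+O_P(1)\tau^2+o_P(1), \tag{20}$$

where $X_N$ is bounded below in probability. Then $\sup_{\tau\le T}|Y_N(\tau)-Y_N(0)|$ is also bounded below in probability. Indeed, outside an event of arbitrarily small probability, $|X_N|\ge\delta_0$ and the $O_P(1)$ factor is at most $C$. It remains to take $\tau=\min(T,\delta_0/(2C))$.

*Proof of Theorem 2.4 (i).* By Theorem 2.3 and Lemma C.1, $\widehat G=H+o_P(1)$ uniformly along the path. Since $|\dot v|\le\|\widehat G\|^{1/2}|\dot\theta|$, also $v=O_P(1)$ uniformly. The upper bounds in (9) follow from (7), (4) and (13), including for $T=\infty$ under (PL).

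For the lower bounds we may take $T$ finite. Use the time $\tau=\lambda^{2p}t$. Since $\lambda\ge1$, the range $\tau\le T$ lies within $t\le T$. We have

$$\frac{dv}{d\tau}=-\widehat G\nabla\Phi_\lambda(v),\qquad\frac{dw}{d\tau}=-\sum_k\partial_k\Phi_\lambda(v)\nabla u_k, \tag{21}$$

and both speeds are uniformly $O_P(1)$. Consequently,

$$\frac d{d\tau}\,NA^T\Theta A=-\sum_k\Xi_k\,\partial_k\Phi_\lambda(v).$$

By Lemma C.2, the right side is Lipschitz in $\tau$ with constant $O_P(1)$. Thus (20) holds for $Y_N=NA^T\Theta A$, with $X_N$ as in Lemma D.2. This proves the lower bound for $\Delta_TG$. If $p=1$, then $A=\nabla R_1$ and $K_{11}=A^TGA$, so it also proves the lower bound for $\Delta_TK$.

Let $p\ge2$. By (13), $\lambda^{-2p}\operatorname{tr}K=P(v)+o_P(1)$ uniformly, with $P$ from (14). By (21), the expansion (20) holds for this quantity with

$$X_N=Q(u(0)),\qquad Q=\nabla P\cdot H\nabla\Phi.$$

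We claim that $Q$ is a nonzero polynomial. Its homogeneous part of degree $4p-4$ is $\nabla P^{\rm top}\cdot H\nabla\Phi^{\rm top}$, where $P^{\rm top}$ and $\Phi^{\rm top}$ are formed from $R^{\rm top}$.

Let $v_*$ maximize $\Phi^{\rm top}$ on the ellipsoid $v^TH^{-1}v=1$. Lagrange's condition and Euler's identity give

$$H\nabla\Phi^{\rm top}(v_*)=2p\,\Phi^{\rm top}(v_*)\,v_*\ne0.$$

In particular $DR^{\rm top}(v_*)\ne0$, so $P^{\rm top}(v_*)>0$. Euler's identity for $P^{\rm top}$ now gives

$$\nabla P^{\rm top}(v_*)\cdot H\nabla\Phi^{\rm top}(v_*)=2p(2p-2)\,\Phi^{\rm top}(v_*)\,P^{\rm top}(v_*)>0.$$

This proves the claim. Hence $Q(u(0))$ converges in law to $Q(U)$, which is almost surely nonzero. The lower bound follows from (20).

*Proof of (ii).* By Theorem 2.3 and Lemma C.1, the quantities $c$, $\Theta$ and $u$ are uniformly $O_P(1)$ on $[0,T]$. Since $\lambda\to0$, we have $z=ce+o_P(1)$ and $G=ee^T+o_P(1)$ uniformly. Hence

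$$\dot c=-e\cdot\nabla\ell(z)=-k(c)\cdot R(ce)+o_P(1).$$

The limit equation is the gradient flow of the nonnegative $C^2$ function $c\mapsto\ell(ce)$, so it has a global solution. Gronwall's inequality gives $c\to\bar c$ uniformly in probability. The assertion follows from (4).

*Proof of (iii).* For $s\le1/2$, use (i). For $s>1/2$, part (ii) shows that (II) holds exactly when $k(\bar c)k(\bar c)^T$ is constant on $[0,T]$.

If $k(0)\cdot R(0)=0$, then $\bar c\equiv0$, and this matrix is constant. Otherwise $\bar c$ sweeps out an interval of positive length. The polynomial matrix $kk^T$ is constant on that interval exactly when $k$ is constant, as its diagonal entries show. Finally, $k$ is always constant when $p=1$. ∎

## Appendix E. Proof of Proposition 3.1

Let $x_1$ be an interior point, and write

$$R_1(z)=A_1\cdot z-\sin\varphi,\qquad\varphi=e_1\cdot z.$$

Here $A_1$ represents $q_{yy}-q_{xx}$ at $x_1$, and $e_1$ represents the value of $q$ there.

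If $s>1/2$, Theorem 2.4(ii) shows that $\Delta_TK$ converges to a finite limit and that $K_{11}(t)\to\cos^2\bar c(t)$. The derivative $\dot{\bar c}(0)$ is the sum of $q_0$ over the initial points, which is positive. Hence the limit of $\Delta_TK$ is positive.

Let $s\le1/2$. By Theorem 2.3 and Lemma C.1, $\widehat G=H+o_P(1)$ uniformly. Since $DR$ is bounded, $\Delta_TK=O_P(\lambda^2)$. Moreover,

$$\lambda^{-2}K_{11}=\chi(\varphi)+o_P(1),\qquad\chi(\varphi)=(A_1-e_1\cos\varphi)^TH(A_1-e_1\cos\varphi).$$

The function $\chi$ is a nonconstant trigonometric polynomial. By compactness, its oscillation on intervals of any fixed positive length is bounded away from zero. So it suffices to show that $\sup_{t\le T}|\varphi(t)-\varphi(0)|$ is bounded below in probability.

In the time $\tau=\lambda^3t$,

$$\frac{dz}{d\tau}=-\widehat G\,DR(z)^TR(z)/\lambda.$$

The loss decreases, so $R(z)/\lambda=O_P(1)$ uniformly. Both $DR$ and $D^2R$ are bounded, and $\lambda\ge1$. Therefore (20) holds for $Y_N=\varphi$, with

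$$X_N=e_1^TH\,DR(\lambda u)^TR(\lambda u)/\lambda,\qquad u=u(0).$$

Let $u_*$ be the coordinate of $u$ corresponding to $q_{yy}$ at $x_1$. It does not occur in $DR$, and it occurs in $R$ only through $R_1$. Thus $X_N$ is affine in $u_*$, with slope

$$e_1^THA_1-(e_1^THe_1)\cos(\lambda e_1\cdot u).$$

Condition on the hidden parameters, on the event $\Sigma_N\succeq\Sigma/2$, whose probability tends to one. The Gaussian variable $\lambda e_1\cdot u$ has variance bounded away from zero, so its density modulo $2\pi$ is uniformly bounded. Since $e_1^THe_1>0$, the slope is bounded below in probability.

Given also the other coordinates of $u$, the variable $u_*$ is Gaussian with variance bounded away from zero. Hence $X_N$ is bounded below in probability, and (20) completes the proof. ∎

## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, *J. Comput. Phys.* 378 (2019) 686–707.

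[2] A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS 2018.

[3] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: a neural tangent kernel perspective, *J. Comput. Phys.* 449 (2022) 110768.

[4] Y. Gao, Y. Gu, M. Ng, Gradient descent finds the global optima of two-layer physics-informed neural networks, ICML 2023.

[5] W. Zhao, T. Luo, Convergence guarantees for gradient-based training of neural PDE solvers: from linear to nonlinear PDEs, arXiv:2505.14002.

[6] Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357.

[7] Z. Zhou, Z. Yan, Is the neural tangent kernel of PINNs deep learning general partial differential equations always convergent?, *Physica D* 457 (2024) 133987; arXiv:2412.06158.

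[8] A. Bonfanti, G. Bruno, C. Cipriani, The challenges of the nonlinear regime for physics-informed neural networks, NeurIPS 2024.

[9] C. Liu, L. Zhu, M. Belkin, On the linearity of large non-linear models: when and why the tangent kernel is constant, NeurIPS 2020.

[10] J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.

[11] J. Huang, H.-T. Yau, Dynamics of deep neural networks and neural tangent hierarchy, ICML 2020.

[12] E. Dyer, G. Gur-Ari, Asymptotics of wide networks from Feynman diagrams, ICLR 2020.

[13] L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, NeurIPS 2019.

[14] T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang, Phase diagram for two-layer ReLU neural networks at infinite-width limit, *J. Mach. Learn. Res.* 22 (2021).

[15] E. Golikov, G. Yang, Non-Gaussian tensor programs, NeurIPS 2022.

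[16] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998) 769–783.

[17] D. D'Acunto, K. Kurdyka, Bounding the length of gradient trajectories, *Ann. Polon. Math.* 127 (2021).

[18] B. Jin, L. Wu, On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation, arXiv:2608.22426.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[20] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.

[21] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* 8 (1999) 143–195.

[22] D. D'Acunto, Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale, *Ann. Polon. Math.* 75 (2000) 35–45.

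[23] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001) 233–248.
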